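# Strict Saddles as Traps for Multi-Task Bargaining

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task optimizers such as Nash-MTL reweight the task gradients at every step, and on non-convex losses their guarantee is Pareto stationarity. It is tempting to expect more, since randomly initialized gradient descent avoids strict saddles. We show that reweighting destroys this property. We consider two-task rules whose weights depend only on the Gram matrix of the gradients up to scale, under regularity conditions met by Nash-MTL, MGDA and PCGrad. For *every* such rule with non-constant weights, we construct smooth losses on $\mathbb R^3$ on which an open set of initializations converges to a strict saddle shared by both tasks, for all sufficiently small non-summable step sizes. Within this class, only fixed weights avoid shared strict saddles. The saddles in this construction are degenerate. For Nash-MTL with a prescribed, slowly varying learning rate, we also give two quadratic losses on $\mathbb R^6$ with a nondegenerate shared saddle. It traps an open set of initializations at the scale of the learning rate, even under small noise.

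## 1. Introduction

In multi-task learning (MTL), one model is trained on several losses. A popular approach computes a gradient for each task and combines the gradients with weights chosen afresh at every step. Nash-MTL (Navon et al., 2022) derives these weights from the Nash bargaining solution. Its direction improves every task to first order and does not depend on the scale of any loss.

For non-convex losses, Navon et al. prove that a subsequence of the iterates converges to a Pareto stationary point. Such a point may be a saddle from which all tasks could still improve together. They observe that a stronger assumption would upgrade their conclusion to local Pareto optimality, and that this assumption entails avoiding the saddles of individual tasks. As evidence for it they cite the saddle-avoidance theory of first-order methods (Panageas et al., 2019), but they leave it unproved.

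Here we show that this upgrade is false, and that changing the weighting rule does not rescue it.

1. **Every adaptive two-task rule can be trapped.** Under Assumption 2.1, a rule avoids shared strict saddles if and only if its weights are constant (Theorem 5.1 and Corollary 5.2). In this class, avoiding gradient conflict is therefore incompatible with avoiding saddles.
2. **The guarantee of Nash-MTL cannot be raised to local Pareto optimality.** For any number $K\ge2$ of tasks, there are smooth losses on which a whole ball of initializations converges to points that are not locally Pareto optimal. The step size and all assumptions are those of Navon et al. (Corollary 5.3).
3. **With a prescribed learning rate, quadratics suffice.** Two explicit integer Hessians trap Nash-MTL when it starts in a suitable open set near the saddle. This holds for constant and slowly varying learning rates, and it survives small gradient errors and small injected noise (Theorem 5.4).

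## 2. Background

### 2.1 Pareto Optimality and Strict Saddles

Let $\ell_1,\dots,\ell_K$ be losses on $\mathbb R^d$ with gradients $g_i$. A point is *Pareto stationary* if zero lies in the convex hull of the $g_i$. It is *locally Pareto optimal* if no nearby point improves one loss without worsening another. A loss is *$L$-smooth* if its gradient is $L$-Lipschitz.

A *strict saddle* of one function is a critical point whose Hessian has a negative eigenvalue. We call $\theta^*$ a *shared strict saddle* if there is a single direction $e$ with

$$\nabla\ell_i(\theta^*)=0\quad\text{and}\quad e^\top\nabla^2\ell_i(\theta^*)e<0\qquad\text{for all }i.$$

A short move along $e$ then lowers every loss. Such a point is also a strict saddle of every convex combination of the losses.

Our reference point is the theorem of Lee et al. (2019). If $f$ is $C^2$ and $L$-smooth, then gradient descent with a constant step $0<\tau<1/L$ converges to a strict saddle only from a set of initializations of measure zero.

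### 2.2 Nash-MTL

Let $G$ have columns $g_i$. Away from Pareto stationary points, the equation $G^\top G\alpha=1/\alpha$ has a unique positive solution (Zhao, 2026, Theorem 3.2). The Nash direction is $\Delta=G\alpha$. For two tasks, substitution gives

$$\Delta(g_1,g_2)=\sqrt2\,\frac{n_1+n_2}{\|n_1+n_2\|},\qquad n_i=\frac{g_i}{\|g_i\|}.\tag{1}$$

Navon et al. use this direction in two ways:

$$\theta_{t+1}=\theta_t-\mu_t\Delta_t,\qquad \mu_t=\min_i\frac1{LK\alpha_{t,i}},\tag{2}$$

$$\theta_{t+1}=\theta_t-\eta_t\Delta_t,\qquad \eta_t\text{ prescribed}.\tag{3}$$

Their Theorem 5.4 concerns (2), which lowers every loss at each step. Their Algorithm 1 is (3) with a constant learning rate.

### 2.3 Weighting Rules

A two-task *weighting rule* assigns weights $\lambda_1,\lambda_2\ge0$ with sum one to each pair $(g_1,g_2)$ that is not Pareto stationary. It defines the iteration

$$\theta_{t+1}=\theta_t-\tau_t\,p(g_1,g_2),\qquad p(g_1,g_2)=\lambda_1g_1+\lambda_2g_2,\tag{4}$$

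which stops at Pareto stationary points.

**Assumption 2.1.** The weights are a function $\lambda(\Gamma)$ of the Gram matrix $\Gamma=G^\top G$, and:

- (a) $\lambda(c\Gamma)=\lambda(\Gamma)$ for all $c>0$;
- (b) $\lambda$ is locally Lipschitz, except possibly where $g_1=g_2$;
- (c) on positive definite matrices, $\lambda$ is semialgebraic or $C^\infty$.

The rule is *adaptive* if $\lambda$ is not constant on positive definite matrices. The following rules are adaptive and satisfy the assumption.

| Rule | Weights |
|---|---|
| Nash-MTL | $\lambda_i\propto\Gamma_{ii}^{-1/2}$ |
| MGDA (Désidéri, 2012) | $\lambda_1=\dfrac{\Gamma_{22}-\Gamma_{12}}{\Gamma_{11}-2\Gamma_{12}+\Gamma_{22}}$, clipped to $[0,1]$ |
| PCGrad (Yu et al., 2020) | $\lambda_i\propto1+\max(-\Gamma_{12},0)/\Gamma_{ii}$ |

Any positive scalar factor in the update is absorbed into $\tau_t$, which may depend on the entire history.

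## 3. Construction

We first identify a property that every adaptive rule has, and use it to build a smooth trap. We then build a separate quadratic trap for (3).

### 3.1 How a Rule Responds to Curvature

A *configuration* is a pair $\gamma=(\gamma_1,\gamma_2)$ of planar vectors $\gamma_i=(c_i,a_i)$ with $a_1>a_2$ and $p(\gamma)=(1,0)$. Its two vectors are linearly independent. Each positive definite $\Gamma$ determines one configuration whose Gram matrix is a multiple of $\Gamma$:

$$c_i=\frac{(\Gamma\lambda)_i}{\lambda^\top\Gamma\lambda},\qquad (a_1,a_2)=\frac{\sqrt{\det\Gamma}}{\lambda^\top\Gamma\lambda}\,(\lambda_2,-\lambda_1),\qquad\lambda=\lambda(\Gamma).\tag{5}$$

We call $\Gamma$ and its configuration *regular* if $\lambda$ is $C^1$ near $\Gamma$. The regular matrices form an open dense subset of the positive definite cone with finitely many connected components. For semialgebraic rules this is standard (Bochnak et al., 1998).

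Write $p=(p_1,p_2)$ on planar pairs. At a regular configuration, define the *response* $\kappa\in\mathbb R^2$ by

$$\kappa_i=\frac{\partial p_2}{\partial a_i}=\lambda_i+(a_1-a_2)\frac{\partial\lambda_1}{\partial a_i}.\tag{6}$$

These partial derivatives treat $c_1,a_1,c_2,a_2$ as free variables.

To interpret $\kappa$, suppose the two tasks have curvatures $h=(h_1,h_2)$ along a direction perpendicular to $p$. If that direction is orthogonal to both gradients, the update feels the curvature $\lambda^\top h$. If it lies in their plane, the weights react to a displacement, and the update feels $\kappa^\top h$. The next claim shows that these two quantities can always be made to disagree on average.

**Claim 3.1.** *For every adaptive rule satisfying Assumption 2.1, there are regular configurations $\gamma,\gamma'$, possibly equal, whose weights and responses make $\lambda+\lambda'$ and $\kappa+\kappa'$ linearly independent.*

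*Proof.* Suppose not. Taking $\gamma=\gamma'$ shows that $\kappa=f\lambda$ for a scalar $f=f(\gamma)$. For two regular configurations we then have

$$0=\det(\lambda+\lambda',\,f\lambda+f'\lambda')=(f'-f)\det(\lambda,\lambda').$$

Hence $f=f'$ whenever $\lambda\ne\lambda'$. By continuity and density, $\lambda$ takes at least two values on regular configurations. Two configurations with equal weights can thus be compared with a third, and $f$ is constant.

Let regular Gram matrices tend to the Gram matrix of a pair $(v,2v)$ with $v\neq0$. By (5), the configurations tend to two distinct positive multiples of $(1,0)$. So $a_1-a_2\to0$, while the derivatives of $\lambda_1$ stay bounded by (b). Equation (6) now forces $f=1$. Using (6) again, $\partial\lambda_1/\partial a_i=0$ at every regular configuration.

The weights are invariant under a common rotation and a common scaling of the gradients. Differentiating these invariances gives

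$$\sum_i\Big(c_i\frac{\partial\lambda_1}{\partial a_i}-a_i\frac{\partial\lambda_1}{\partial c_i}\Big)=0,\qquad \sum_i\Big(c_i\frac{\partial\lambda_1}{\partial c_i}+a_i\frac{\partial\lambda_1}{\partial a_i}\Big)=0.$$

Therefore $\sum_i(\partial\lambda_1/\partial c_i)\gamma_i=0$, and by independence all four partial derivatives of $\lambda_1$ vanish. The Gram map is a submersion at independent pairs, so $\lambda$ is locally constant on regular matrices. It takes finitely many values there. By continuity it is constant on the connected positive definite cone, a contradiction. ∎

### 3.2 A Smooth Trap

Fix $\gamma,\gamma'$ as in Claim 3.1. Choose $h\in\mathbb R^2$ with $(\lambda+\lambda')^\top h=1$ and $(\kappa+\kappa')^\top h=-1$. For small $\sigma>0$, the vectors $h^x=h-\sigma(1,1)$ and $h^y=-h-\sigma(1,1)$ satisfy

$$(\lambda+\lambda')^\top h^x>0,\qquad(\kappa+\kappa')^\top h^y>0,\qquad h_i^x+h_i^y<0\quad(i=1,2).\tag{7}$$

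Let $\phi\mapsto(c_i(\phi),a_i(\phi))_{i=1,2}$ be a smooth 1-periodic loop of configurations. It rests at $\gamma$ for almost half of each period and at $\gamma'$ for equally long. Appendix A constructs this loop. With $b(s)=e^{-1/s}$, define near the origin

$$\ell_i(s,y,x)=\int_0^s b(r)\,c_i(r^{-2})\,dr+b(s)\,a_i(s^{-2})\,y+\tfrac12h_i^yy^2+\tfrac12h_i^xx^2.\tag{8}$$

The first two terms are set to zero for $s\le0$. All their derivatives vanish at $s=0$, so the losses are $C^\infty$. By (7), the origin is a shared strict saddle with $e=(0,1,1)$.

On the positive $s$-axis, the gradients are $b(s)$ times a configuration, so the iterates slide along the axis toward the origin. As they do, the configuration alternates between $\gamma$ and $\gamma'$. The first two inequalities in (7) say that both $x$ and $y$ contract on average.

For Nash-MTL everything is explicit. The configurations are $\gamma_{1}=(1,a)/(2\lambda_1)$ and $\gamma_2=(1,-a)/(2\lambda_2)$. Since $p$ bisects their angle, $\kappa=\lambda/(1+a^2)$. Take $h^x=(3,-4)$, $h^y=(-4,3)$ and the following two configurations.

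| | $\lambda$ | $a$ | rate $\lambda^\top h^x$ of $x$ | rate $\kappa^\top h^y$ of $y$ |
|---|---|---|---|---|
| $\gamma$ | $(9/10,\,1/10)$ | $7$ | $23/10$ | $-33/500$ |
| $\gamma'$ | $(1/3,\,2/3)$ | $1$ | $-5/3$ | $1/3$ |

Each row has an unstable coordinate, yet both rate columns have a positive sum. When $y$ is unstable, the tasks disagree so strongly about it that bargaining almost freezes it.

### 3.3 A Quadratic Trap

The update (3) moves a distance $\sqrt2\,\eta_t$ however small the two gradients are. We use this to create a stable cycle around a saddle. On $\mathbb R^6$, let

$$H_1=\begin{pmatrix}-1&-2&0&1\\-2&4&2&0\\0&2&3&3\\1&0&3&1\end{pmatrix}\oplus\begin{pmatrix}3&0\\0&-4\end{pmatrix},\qquad H_2=\begin{pmatrix}4&2&0&-2\\2&-1&-1&0\\0&-1&1&-3\\-2&0&-3&3\end{pmatrix}\oplus\begin{pmatrix}-4&0\\0&3\end{pmatrix}.\tag{9}$$

Both matrices have determinant $-816$. The origin is a shared strict saddle of the losses $\frac12\theta^\top H_i\theta$, with $e=e_5+e_6$.

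The orthogonal map $R\theta=(-\theta_2,\theta_1,-\theta_4,\theta_3,\theta_6,\theta_5)$ exchanges the tasks: $R^\top H_1R=H_2$ and $R^\top H_2R=H_1$. In a frame that rotates by $R$ at each step, Nash-MTL with unit learning rate is the map

$$F(w)=R^\top\big(w-\Delta(H_1w,H_2w)\big).$$

**Claim 3.2.** *The point $e_1$ is fixed by $F$, and $DF(e_1)$ has spectral radius less than one.*

*Proof.* At $e_1$ we have

$$g_1=(-1,-2,0,1,0,0),\qquad g_2=2\,(2,1,0,-1,0,0).$$

Their norms are $\sqrt6$ and $2\sqrt6$. Equation (1) gives $\Delta=e_1-e_2$, so $F(e_1)=R^\top e_2=e_1$.

By (1), the Jacobian of $w\mapsto\Delta(H_1w,H_2w)$ at $e_1$ is

$$\big(I-\tfrac12\Delta\Delta^\top\big)\Big[(I-n_1n_1^\top)H_1+\tfrac12(I-n_2n_2^\top)H_2\Big]=\frac1{24}\begin{pmatrix}0&-15&6&21\\0&-15&6&21\\0&36&84&36\\0&30&44&46\end{pmatrix}\oplus\begin{pmatrix}1&0\\0&-\frac52\end{pmatrix}.$$

Therefore

$$DF(e_1)=\frac1{24}\begin{pmatrix}0&39&-6&-21\\-24&-15&6&21\\0&-30&-44&-22\\0&36&60&36\end{pmatrix}\oplus\begin{pmatrix}0&\frac72\\0&0\end{pmatrix}.$$

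The second block is nilpotent. The first has characteristic polynomial $q/24$, where

$$q(z)=24z^4+23z^3+9z^2-13z-13.$$

The substitution $z=(1+v)/(1-v)$ maps the open left half-plane onto the open unit disc, and

$$\tfrac12(1-v)^4\,q\Big(\frac{1+v}{1-v}\Big)=5v^4+38v^3+24v^2+110v+15.$$

By the Routh–Hurwitz criterion, a quartic $\sum_j k_jv^j$ with positive coefficients has all its roots in the open left half-plane if $k_1k_2k_3>k_4k_1^2+k_0k_3^2$. Here this reads $100320>82160$. ∎

The first four coordinates run around a square, along which $\alpha$ alternates between $(1,\frac12)$ and $(\frac12,1)$. To first order, one step erases the fifth coordinate and the next erases the sixth. The direction $e_5+e_6$, which would help both tasks, is thus removed in two steps.

## 4. Related Work

The analysis of Navon et al. (2022) has since been sharpened at first order. Hu et al. (2026) obtain an $O(1/\sqrt t)$ rate to Pareto stationarity for all non-conflicting convex combinations of gradients, without assuming linear independence. Zhao (2026) allows inexact Nash weights. Neither result excludes convergence to saddles. The closest characterization to ours that we know is by Boudou et al. (2026), who show in the convex setting that only positively affine aggregation always preserves monotonicity of the update operator. Our conclusion has a similar form but concerns a different property.

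For one objective, saddle avoidance is known for constant steps (Lee et al., 2019), varying steps (Panageas et al., 2019; Muşat & Boumal, 2026) and noisy updates (Pemantle, 1990), each under its own hypotheses. Murray et al. (2019) study the escape of normalized gradient flow from nondegenerate saddles. Newton's method, by contrast, can be attracted to saddles (Dauphin et al., 2014), but it may reach them by moving uphill. In Corollary 5.3 every loss decreases at every step.

Two ingredients of our construction are classical. Flat oscillating functions are used to show that smooth gradient flows need not converge (Absil et al., 2005). Stabilization by alternating between unstable linear systems is familiar in control theory (Liberzon, 2003). Our contribution is to show that every adaptive rule can be made to perform such an alternation on fixed losses.

## 5. Analysis

We now state the consequences of the two constructions. Full proofs of the theorems and of Corollary 5.3 are in Appendix A.

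**Theorem 5.1.** *Let an adaptive rule satisfy Assumption 2.1, and let $B\subset\mathbb R^3$ be a ball. There are two $C^\infty$ losses with Lipschitz gradients and bounded sublevel sets, a shared strict saddle $\theta^*$, and $\tau_0>0$ with the following property. For every $\theta_0\in B$ and all step sizes $\tau_t\in(0,\tau_0]$ with $\sum_t\tau_t=\infty$, the iteration (4) converges to $\theta^*$. The two gradients are linearly independent at every iterate.*

*Proof sketch.* Near the $s$-axis of (8), the coordinates $x$ and $y$ decouple to first order. Each expands during part of a period and contracts over the whole period. We enclose the axis in a thin tube whose two widths follow these oscillations, and show that one step maps the tube into itself. Rescaling makes the tube contain $B$. ∎

Say that a rule *avoids shared strict saddles* if, for all $C^2$, $L$-smooth losses and all constant steps $\tau<1/L$, the initializations converging to such saddles have measure zero.

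**Corollary 5.2.** *A two-task rule satisfying Assumption 2.1 avoids shared strict saddles if and only if it is not adaptive. In particular, no such rule both avoids them and guarantees $g_i^\top p\ge0$ for $i=1,2$.*

*Proof.* Adaptive rules fail by Theorem 5.1. A non-adaptive rule has constant weights by continuity, except possibly where $g_1=g_2$ and the weights do not matter. Until it stops, it is gradient descent on a fixed convex combination of the losses, so the theorem of Lee et al. applies. Finally, constant weights with, say, $\lambda_1>0$ give $g_2^\top p<0$ when $g_2$ is short enough and makes a fixed obtuse angle with $g_1$. ∎

The next statement matches the hypotheses of Theorem 5.4 of Navon et al.

**Corollary 5.3.** *For every $K\ge2$ and every ball $B\subset\mathbb R^{K+1}$, there are $K$ losses that are $C^\infty$, $L$-smooth and bounded below, with bounded sublevel sets, such that the following holds. From every $\theta_0\in B$, the iteration (2) has linearly independent gradients at all iterates and converges. Its limit is a strict saddle of both $\ell_1$ and $\ell_2$, and every neighborhood of the limit contains a point where all $K$ losses are strictly smaller.*

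The losses (8) are flat in one direction and depend on the rule in a delicate way. The trap for (3) needs no such tuning.

**Theorem 5.4.** *There is $\varepsilon>0$ such that the following holds for the matrices (9). Let*

$$\theta_{t+1}=\theta_t-\eta_t\big(\Delta(g_{1,t},g_{2,t})+\xi_t\big),$$

*where $\eta_t>0$, $|\eta_{t+1}/\eta_t-1|\le\varepsilon$ and $\|\xi_t\|\le\varepsilon$. Suppose that $\|g_{i,t}-H_i\theta_t\|\le\varepsilon\eta_t$ for $i=1,2$ whenever $\|\theta_t\|\le2\eta_t$. If $\|\theta_0-\eta_0e_1\|\le\varepsilon\eta_0$, then all iterates are well defined and*

$$\|\theta_t\|\le2\eta_t\qquad\text{for all }t.$$

*In particular, if $\eta_t\to0$, the iterates converge to the origin.*

The theorem covers constant learning rates. It also covers the non-summable schedules $\eta_t=\eta_0(1+t/t_0)^{-\beta}$ with $0<\beta\le1$ and $t_0\ge1/\varepsilon$. For these schedules and small $\eta_0$, it applies to any $C^2$ losses that are critical at the origin and have Hessians there within $\varepsilon/4$ of (9) in operator norm.

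A single quadratic cannot behave this way. A normalized gradient step multiplies the component along a negative eigenvector by a factor greater than one, so almost no noiseless trajectory converges to the saddle.

As a concrete instance, consider the rank-one matrix factorization tasks

$$\ell_i(\theta)=\tfrac14\|\theta\theta^\top+H_i\|_F^2.$$

Their gradients are $H_i\theta+\|\theta\|^2\theta$, so the theorem applies to the schedules above once $8\eta_0^2\le\varepsilon$. The initialization $\theta_0\sim\mathcal N(0,\eta_0^2I)$ is then trapped with probability at least a positive constant independent of $\eta_0$. Yet both losses are smaller by $1/16$ at $(e_5+e_6)/2$ than at the origin.

## 6. Conclusion

Random initialization does not lift the guarantee of Nash-MTL from Pareto stationarity to local Pareto optimality. For two tasks, the same obstruction affects every adaptive rule satisfying Assumption 2.1. With a prescribed learning rate, Nash-MTL can be trapped even by a nondegenerate quadratic saddle in the presence of small noise.

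Both constructions use a critical point shared by two tasks. This is not a generic situation, although it occurs at zero weights in factorized models. We do not settle whether (2) can be trapped by real-analytic losses, or whether Corollary 5.2 extends to all rules for three or more tasks.

## A. Proofs

**Lemma A.1.** *For every $\delta\in(0,1)$ there is a $C^\infty$, 1-periodic loop of configurations that equals $\gamma$ on an interval of length $(1-\delta)/2$ and $\gamma'$ on a disjoint interval of the same length. Its image is a compact set independent of $\delta$.*

*Proof.* Apply (5) along the segment joining the two Gram matrices. This gives a continuous path of configurations that is smooth or semialgebraic. In the latter case it is analytic outside finitely many parameters $t_j$, and on each side of $t_j$ it has a convergent Puiseux expansion in a fractional power of $|t-t_j|$.

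Reparametrize so that each $t_j$ and each endpoint is approached as $t-t_j=\pm e^{-1/|u-u_j|}$. The path becomes $C^\infty$, with all derivatives vanishing at its endpoints. Traverse it forward and backward, each in time $\delta/2$, and pause at the endpoints. ∎

Write $z=(y,x)$ and $b=b(s)$. Let $(p_s,p_y,p_x)$ be the direction that the rule produces on the losses (8).

**Lemma A.2.** *There is a constant $C_0>0$, independent of $\delta$, such that uniformly as $s\to0^+$ and $\|z\|/b\to0$, the gradients are linearly independent and*

$$p_s=b\,(1+o(1)),\qquad p_x=m_x\,x,\qquad p_y=m_y\,y+O(x^2/b),\qquad |m_x|,|m_y|\le C_0.$$

*When the phase $s^{-2}$ lies in the resting interval of $\gamma$, we have $m_x=\lambda^\top h^x+o(1)$ and $m_y=\kappa^\top h^y+o(1)$. The same holds for $\gamma'$ with $\lambda',\kappa'$.*

*Proof.* Differentiating (8) gives

$$\frac{g_i}{b}=\Big(\tilde\gamma_i,\ h_i^x\frac xb\Big),\qquad \tilde\gamma_i=\big(c_i(s^{-2}),a_i(s^{-2})\big)+\frac yb\,(\omega_i,h_i^y),$$

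where $\omega_i=\frac{d}{ds}\big[b(s)a_i(s^{-2})\big]=O(b/s^3)=o(1)$.

The Gram matrices of $(g_1/b,g_2/b)$ and of $\tilde\gamma$ differ by $O(x^2/b^2)$. Both approach the compact set of Gram matrices of the loop. Near that set, matrices are positive definite and $\lambda$ is Lipschitz. This proves independence and gives

$$(p_s,p_y)=b\,p(\tilde\gamma)+O(x^2/b),\qquad p_x=\big(\lambda(g_1,g_2)^\top h^x\big)x.$$

Since $p=(1,0)$ along the loop, the statements about $p_s$ and $p_x$ follow, with $|m_x|\le\|h^x\|$.

For $y\ne0$, set $m_y=b\,p_2(\tilde\gamma)/y$. If $C_1$ is a Lipschitz constant of $p$ near the image of the loop, then $|m_y|\le C_1(\|h^y\|+1)$ for small $s$. This bound does not involve $\delta$. At a resting configuration $p$ is differentiable, and (6) gives $m_y=\kappa^\top h^y+o(1)$. For $y=0$ we have $p_2(\tilde\gamma)=0$, so $m_y$ may be given any value consistent with the statement. ∎

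### Proof of Theorem 5.1

*Lower bounds on the rates.* For $j\in\{x,y\}$, define a 1-periodic step function as follows. On the two resting intervals it equals the limiting values of $m_j$ from Lemma A.2, and elsewhere it equals $-C_0$. By (7), both step functions have positive mean when $\delta$ is small. Fix such a $\delta$.

We can then choose $\rho>0$ and smooth 1-periodic functions $\nu_x,\nu_y$ that lie at least $2\rho$ below the respective step functions and have positive means. Lowering one of them by a constant, we make both means equal to some $\bar\nu>0$. For small $s$ and $\|z\|/b$, Lemma A.2 gives

$$\nu_j(s^{-2})+\rho\le m_j\le C_0.\tag{10}$$

*The tube.* Let $U_j$ be a periodic antiderivative of $\nu_j-\bar\nu$, and put

$$\Phi_j(s)=e^{1/s}\Big(\bar\nu s^2+\tfrac12s^3U_j(s^{-2})\Big).$$

Direct computation gives

$$\Phi_j(s)=(1+O(s))\,\bar\nu s^2e^{1/s},\qquad -b(s)\,\Phi_j'(s)=\nu_j(s^{-2})+O(s).\tag{11}$$

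For a small $\bar s>0$, consider the nonempty open set

$$\mathcal T=\big\{0<s<\bar s,\quad |x|<e^{-\Phi_x(s)},\quad |y|<e^{-\Phi_y(s)}\big\}.$$

By the first part of (11), uniformly on $\mathcal T$ as $s\to0$,

$$\|z\|/b\to0\qquad\text{and}\qquad x^2/b=o\big(e^{-\Phi_y(s)}\big).\tag{12}$$

*Invariance.* Set $\tau_0=1/C_0$, and take one step of size $\tau\le\tau_0$ from a point of $\mathcal T$. All $o(1)$ terms below tend to zero with $s$, uniformly in the point and in $\tau$.

By Lemma A.2, $s^+=s-\tau b(s)(1+o(1))$, which lies in $(0,s)$. For $r\in[s^+,s]$ we have $|r^{-1}-s^{-1}|=O(b/s^2)$ and $|r^{-2}-s^{-2}|=O(b/s^3)$. Hence $b(r)/b(s)\to1$ and $\nu_j(r^{-2})-\nu_j(s^{-2})\to0$. Integrating the second part of (11) yields

$$\Phi_j(s^+)-\Phi_j(s)=\tau\big(\nu_j(s^{-2})+o(1)\big).\tag{13}$$

Write $z_x=x$ and $z_y=y$. Since $1-\tau m_j\ge0$, Lemma A.2 together with (10) and (12) gives

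$$|z_j^+|\le e^{-\Phi_j(s)}\Big[1-\tau\big(\nu_j(s^{-2})+\rho-o(1)\big)\Big]\le\exp\Big(-\Phi_j(s)-\tau\big(\nu_j(s^{-2})+\rho-o(1)\big)\Big).$$

If $\bar s$ is small enough, (13) shows that this is less than $e^{-\Phi_j(s^+)}$. So the next iterate lies in $\mathcal T$.

*Convergence.* The coordinates $s_t$ decrease. If their limit $s_\infty$ were positive, each step would lower $s$ by at least $\tau_tb(s_\infty)/2$, contradicting $\sum_t\tau_t=\infty$. Thus $s_t\to0$. Since $\Phi_j(s_t)\to\infty$, the iterates converge to the origin. Their gradients are independent by Lemma A.2.

*Global properties.* Take $\bar s$ so small that $\mathcal T$ lies in the unit ball. Let $\chi$ be a smooth cutoff that equals one on that ball and vanishes outside the ball of radius two. Replace $\ell_i$ by

$$\chi\,\ell_i+(1-\chi)\,C_0\|\theta\|^2.\tag{14}$$

These losses have bounded Hessians and bounded sublevel sets, and they are bounded below. The dynamics in $\mathcal T$ are unchanged.

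Finally, replace each loss by $M^2\ell_i((\theta-\theta^*)/M)$. This preserves the smoothness constant. By Assumption 2.1(a), it carries trajectories to trajectories with the same step sizes. For suitable $M>0$ and $\theta^*$, the set $\theta^*+M\mathcal T$ contains $B$. ∎

### Proof of Corollary 5.3

Use (8) for the Nash rule. If $K>2$, add coordinates $u_3,\dots,u_K$ and losses $\ell_k=u_k$. Apply the cutoff (14) in $\mathbb R^{K+1}$ to all the losses. Every valid smoothness constant then satisfies $L\ge2C_0$.

Start with $(s,y,x)\in\mathcal T$ and $|u_k|<\bar s$. Inside the unit ball the Gram matrix is block diagonal. Hence $\alpha_k=1$ for $k\ge3$, and $(\alpha_1,\alpha_2)$ solves the two-task equation. For $i\le2$ and small $\bar s$, we have $1/\alpha_i\le\sqrt2\|g_i\|\le1$. The first three coordinates therefore follow (4) with

$$\tau_t=\frac{\alpha_1+\alpha_2}{LK\max(\alpha_1,\alpha_2)}\in\Big[\frac1{LK},\frac2{LK}\Big]\subset(0,\tau_0].$$

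In $\mathcal T$ we have $\|p\|\le2p_s$, so these coordinates travel a total distance of at most $2\bar s$. At each step they move by $\sqrt2\,\mu_t$, while every $u_k$ decreases by $\mu_t$. For small $\bar s$ the iterates thus stay in the unit ball, and each $u_k$ converges.

By the proof of Theorem 5.1, the limit has the form $(0,u^*)$, and all $K$ gradients are independent at every iterate. The limit is a strict saddle of $\ell_1$ and $\ell_2$. For small $r>0$, moving $(s,y,x)$ to $(0,r,r)$ and lowering each $u_k$ by $r$ strictly decreases all $K$ losses. Rescaling and translating as before makes this open set of initializations contain $B$. ∎

### Proof of Theorem 5.4

By Claim 3.2 there is a norm $\|\cdot\|_*$ in which $DF(e_1)$ has operator norm less than one. Hence there are $c<1$ and $r>0$ such that

$$\|F(w)-e_1\|_*\le c\,\|w-e_1\|_*\qquad\text{on }W=\{w:\|w-e_1\|_*\le r\}.$$

Shrink $r$ so that on $W$ we have $\|w\|\le2$ and the vectors $H_1w,H_2w$ are linearly independent.

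Set $w_t=(R^\top)^t\theta_t/\eta_t$. For small $\varepsilon$ we have $w_0\in W$. Suppose that $w_t\in W$, so that $\|\theta_t\|\le2\eta_t$. Conjugation by $R$ exchanges $H_1$ and $H_2$. The two vectors $(R^\top)^tg_{i,t}/\eta_t$ are therefore, in some order, within $\varepsilon$ of $H_1w_t$ and $H_2w_t$. For small $\varepsilon$ they are independent, so the next iterate is defined.

By (1), the map $\Delta$ is symmetric in its arguments, invariant under positive scaling, equivariant under orthogonal maps, and smooth at independent pairs. Consequently

$$w_{t+1}=\frac{\eta_t}{\eta_{t+1}}\big(F(w_t)+O(\varepsilon)\big)=F(w_t)+O(\varepsilon),$$

with constants that depend only on the compact set $W$. Choose $\varepsilon$ so small that the last error has $\|\cdot\|_*$-norm at most $(1-c)r$. Then $w_{t+1}\in W$. By induction, $\|\theta_t\|=\eta_t\|w_t\|\le2\eta_t$ for all $t$. ∎
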